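\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Fast Rates for\\ Upper-Confidence Frank-Wolfe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit bandit optimization, where the loss is a convex function of the frequencies with which actions are played. Berthet and Perchet showed that Upper-Confidence Frank-Wolfe has an error of order $\log^2(T)/T$ when the loss is smooth, strongly convex and minimized inside the simplex. We prove this by a single induction along the trajectory. For the same algorithm and under the same assumptions, the argument gives the better rate $\log(T)/T$. We also recover their explicit constants, apart from a correction to the lowest-order term for losses of large range, and we show that a correction is necessary.
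\end{abstract}

\section*{Introduction}

In many sequential problems, such as allocating measurements among sources of unknown quality, the best strategy is a mixture of actions. The framework of \emph{bandit optimization} \cite{BP17} models them by an unknown convex loss $L$, evaluated at the proportions $p_T$ of the actions taken in $T$ rounds. Playing an action moves these proportions and also sharpens the estimate of one coordinate of $\nabla L$.

The main result of Berthet and Perchet \cite[Theorem~7]{BP17} is a fast rate for the Upper-Confidence Frank-Wolfe algorithm, when $L$ is strongly convex with an interior minimizer. The difficulty is a circular dependence. A small error requires accurate gradients, hence many samples of each action, and the reason that each action is sampled often is that the error is small. The original proof breaks this circle by first proving a slow rate, and deducing from it that all sample counts eventually grow linearly with high probability.

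In this work, we observe that no such preliminary control is needed. If the chosen action has been sampled often, its confidence interval is narrow. If it has not, the current proportions are far from the minimizer, and the Frank-Wolfe step gains a constant amount. This gain plays the part of the gap in a multi-armed bandit: it pays for the confidence width in all but logarithmically many plays of each action. This alternative holds in every round, and it leads to a proof of about a page.

Sections~\ref{sec:desc} and~\ref{sec:algo} recall the problem and the algorithm. The rate is stated in Section~\ref{sec:fast}, and its sharpness is examined in Section~\ref{sec:lower}. The proofs, which use no outside result, are in the appendix.

\medskip
\noindent{\sf\textbf{Notations:}} Throughout, $K\ge2$ and $[K]=\{1,\dots,K\}$. The simplex $\Delta_K\subset\R^K$ has vertices $e_1,\dots,e_K$ and relative boundary $\partial\Delta_K$. Norms and distances are Euclidean, and $x_+=\max(x,0)$.

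\section{Bandit optimization}
\label{sec:desc}

\subsection{Problem description}

We use the model of \cite{BP17}. An action $\pi_t\in[K]$ is played in each round $t\ge1$. Let $T_i(t)$ count the plays of $i$ in the first $t$ rounds, and let $p_t\in\Delta_K$ have coordinates $p_{t,i}=T_i(t)/t$. For a convex loss $L:\Delta_K\to\R$ with minimizer $p_\star$, the error of a policy is
\[
r(T)=\E[L(p_T)]-L(p_\star)\,.
\]
After round $t$, the policy sees an estimate $\hat g_t$ of $\nabla L(p_t)$. For each $i\in[K]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:feedback}
|\hat g_{t,i}-\nabla_iL(p_t)|\le\alpha_{t,i}(T_i(t),\delta)\,,
\qquad\text{where}\quad
\alpha_{t,i}(n,\delta)=2\sqrt{\log(t/\delta)/n}\,,
\end{equation}
and $\alpha_{t,i}(0,\delta)=+\infty$. Nothing else is assumed about the estimates, which may be biased and dependent.

\subsection{Comparison with other analyses}

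Optimistic versions of the Frank-Wolfe method \cite{FW56}, built on the UCB principle \cite{ACF02}, were shown to achieve slow rates in \cite{AD14}. The only earlier proof of the fast rate in the present generality that we know of is the one in \cite{BP17}. It compares the error with a sum of squared gradient errors, and separates cases according to three last-passage times. It then controls the sample counts through the slow rate, on blocks of doubly exponential length. Later applications to contextual bandits \cite{FBP19} and to optimal design \cite{FPVP21} build on that analysis and retain its factor $\log^2(T)$.

We keep from \cite{BP17} the recursion on $t(L(p_t)-L(p_\star))$, the UCB comparison of gradient coordinates, and the remark that a small error forces large sample counts. The lower bound on the duality gap at an interior optimum goes back to Gu\'elat and Marcotte \cite{GM86} and to Lacoste-Julien and Jaggi \cite{LJ13}. It has been combined with prescribed step sizes when the gradient errors decay at a given rate in $t$ \cite{LWM15} and when gradients are exact \cite{WKP23}. In neither case does the accuracy depend on the actions. Finally, summing confidence widths only above a fixed threshold is a familiar device in gap-dependent regret bounds (see, e.g., the clipping argument of \cite{SJ19}). Our contribution is the round-by-round alternative that supplies such a threshold here, although all actions have the same gradient at $p_\star$.

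\section{Upper-Confidence Frank-Wolfe algorithm}
\label{sec:algo}

The algorithm of \cite{BP17} does not use the horizon. With $\delta_t=1/t^2$ and ties broken arbitrarily, it plays
\[
\pi_{t+1}\in\argmin_{i\in[K]}\hat U_{t,i}\,,
\qquad\text{where}\quad
\hat U_{t,i}=\hat g_{t,i}-\alpha_{t,i}(T_i(t),\delta_t)\,.
\]
An unplayed action has index $-\infty$, so each action is played once in the first $K$ rounds. The proportions follow a Frank-Wolfe update with step size $1/(t+1)$:
\begin{equation}
\label{eq:update}
p_{t+1}=p_t+\frac{1}{t+1}(e_{\pi_{t+1}}-p_t)\,.
\end{equation}

\section{Fast rates}
\label{sec:fast}

\subsection{Strongly convex functions}

\begin{definition}[Smoothness and strong convexity]
A differentiable function $L:\Delta_K\to\R$ is $\mu$-strongly convex and $C$-smooth, with $\mu>0$, if for all $p,q\in\Delta_K$
\begin{equation}
\label{eq:curv}
\frac{\mu}{2}\|q-p\|^2\le L(q)-L(p)-\nabla L(p)^\top(q-p)\le\frac{C}{2}\|q-p\|^2\,.
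\end{equation}
\end{definition}

The upper bound holds in particular when $\nabla L$ is $C$-Lipschitz, as assumed in \cite{BP17}. We write $M=\max_{\Delta_K}L-L(p_\star)$ for the range of $L$. When $p_\star$ is interior, $M\le C$ by \eqref{eq:range} below.

\begin{theorem}[Fast rate]
\label{thm:fast}
Let $L$ be $\mu$-strongly convex and $C$-smooth, with $\dist(p_\star,\partial\Delta_K)\ge\eta$ for some $\eta\in(0,1/K]$. Under the feedback \eqref{eq:feedback}, Upper-Confidence Frank-Wolfe with $\delta_t=1/t^2$ satisfies, for every $T\ge1$,
\[
r(T)\le\Big(\frac{96K}{\mu\eta^2}+\frac{72}{\mu\eta^3}+C\Big)\frac{\log(T)}{T}+\frac{KM+C}{T}\,.
\]
\end{theorem}

The proof follows $R_t=t(L(p_t)-L(p_\star))$. Once $R_t$ exceeds a level of order $\log(T)$, the confidence width can increase it only by the amount by which this width exceeds $\mu\eta^2/2$. These excesses add up to a multiple of $\log(T)$ for any sequence of actions.

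\subsection{Explicit constants}

Under the same assumptions, the bound stated in \cite[Theorem~7]{BP17} is
\begin{equation}
\label{eq:BP}
r(T)\le c_1\frac{\log^2(T)}{T}+c_2\frac{\log(T)}{T}+\frac{c_3}{T}\,,
\end{equation}
with
\[
c_1=\frac{96K}{\mu\eta^2}\,,\qquad
c_2=\frac{24}{\mu\eta^3}+C\,,\qquad
c_3=\frac{9600K}{(\mu\eta^2)^2}+\frac{\mu\eta^2}{2}+C\,.
\]
This value of $c_3$ presupposes a normalization of $L$. The constant obtained at the end of the proof in \cite{BP17} contains a factor $\|L\|_\infty$ that is missing from the statement, and Proposition~\ref{pro:lower} shows that \eqref{eq:BP} can fail as printed when the range of $L$ is large. Theorem~\ref{thm:fast} yields the following form, valid at every scale.

\begin{corollary}
\label{cor:BP}
Under the assumptions of Theorem~\ref{thm:fast}, inequality \eqref{eq:BP} holds for every $T\ge1$ with the same $c_1$ and $c_2$, and with $c_3$ replaced by
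\[
c_3'=\Big(K+\frac{108}{(\mu\eta^2)^2}\Big)M+C\,.
\]
If $M\le20$, for instance if $\|L\|_\infty\le10$, then $c_3'\le c_3$ and \eqref{eq:BP} holds exactly as printed.
\end{corollary}

\section{Lower bounds}
\label{sec:lower}

The term $KM/T$ in Theorem~\ref{thm:fast} is the price of trying every action once. The algorithm pays it even when the gradients are exact.

\begin{proposition}
\label{pro:lower}
For all $K\ge2$ and $\mu>0$, there is a loss satisfying the assumptions of Theorem~\ref{thm:fast} with $C=\mu$ and $\eta=1/(2K)$ such that, for any feedback,
\[
K\,r(K)=\frac{(K-1)\mu}{8}\ge\frac{(K-1)M}{8}\,.
\]
For $K=T=50$ and $\mu$ large enough, this violates \eqref{eq:BP} with the constant $c_3$.
\end{proposition}

As for the leading term, take $\mu$ and $C$ of order $1$ and $\eta$ of order $1/K$. Theorem~\ref{thm:fast} then gives an error of order $K^3\log(T)/T$, whereas $c_3$ is of order $K^5$. The minimax lower bound of \cite[Theorem~9]{BP17} is of order $K^2/T$.

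\section{Discussion}

The fast rate does not rest on the slow rate, nor on an event on which all confidence intervals hold at once. A round in which an interval fails adds at most $M$ to $R_t$, and the induction simply continues. This is why an unknown horizon needs no separate treatment. A factor $K\log(T)$ still separates the upper and lower bounds above, and we do not know whether it can be removed.

\appendix
\section{Proofs}

We work under the assumptions of Theorem~\ref{thm:fast}, and write
\[
m=\mu\eta^2\,,\qquad \rho(p)=L(p)-L(p_\star)\,,\qquad D(p)=\sqrt{2m\rho(p)}\,.
\]
Every point within distance $\eta$ of $p_\star$ whose coordinates sum to $1$ lies in $\Delta_K$. Since $p_\star$ is an interior minimizer, $\nabla L(p_\star)^\top(p-p_\star)=0$ for all $p\in\Delta_K$. The simplex has diameter $\sqrt2$, so \eqref{eq:curv} gives
\begin{equation}
\label{eq:range}
\frac{\mu}{2}\|p-p_\star\|^2\le\rho(p)\le M\le C\,.
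\end{equation}

\begin{lemma}
\label{lem:geom}
For every $p\in\Delta_K$:
\begin{enumerate}
\item[(a)] $\nabla L(p)^\top p-\min_j\nabla_jL(p)\ge\rho(p)+D(p)$;
\item[(b)] if $D(p)\le m/2$, then $p_i\ge\eta/3$ for all $i\in[K]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d=\|p-p_\star\|$ and $\rho=\rho(p)$.

(a) The left side is at least $\nabla L(p)^\top(p-q)$ for any $q\in\Delta_K$. If $d=0$, take $q=p$. Otherwise take $q=p_\star+\frac{\eta}{d}(p_\star-p)$. Strong convexity and the AM--GM inequality give
\[
\nabla L(p)^\top(p-q)=\Big(1+\frac{\eta}{d}\Big)\nabla L(p)^\top(p-p_\star)
\ge\Big(1+\frac{\eta}{d}\Big)\Big(\rho+\frac{\mu d^2}{2}\Big)
\ge\rho+\eta\sqrt{2\mu\rho}\,.
\]

(b) By \eqref{eq:range}, $D(p)\ge\mu\eta d$, so $d\le\eta/2$. For $j\ne i$, the point $p+\frac{\eta}{3}(e_j-e_i)$ is within distance $\eta/2+\sqrt2\,\eta/3<\eta$ of $p_\star$. It therefore lies in $\Delta_K$, and its $i$-th coordinate is nonnegative.
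\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Let $R_t=t\rho(p_t)$, with $R_0=0$. By \eqref{eq:update} and convexity, we always have
\begin{equation}
\label{eq:crude}
R_{t+1}\le R_t+\rho(e_{\pi_{t+1}})\le R_t+M\,.
\end{equation}
Thus $R_t\le KM$ for $t\le K$, and we may assume $T>K$. For $K\le t<T$, set
\[
b=48\log(T)\,,\qquad B=\frac{3b}{2m\eta}\,,\qquad w_t=\sqrt{\frac{b}{T_{\pi_{t+1}}(t)}}\,.
\]
Let $A_t$ be the event that \eqref{eq:feedback} holds at time $t$ for all $i\in[K]$, with $\delta=1/t^2$. Its complement has probability at most $K/t^2$.

\medskip
\noindent\textbf{One round.}
Let $i=\pi_{t+1}$, and note that $2\alpha_{t,i}(T_i(t),\delta_t)\le w_t$. On $A_t$, the selection rule gives, for every $j$,
\[
\nabla_iL(p_t)\le\hat U_{t,i}+w_t\le\hat U_{t,j}+w_t\le\nabla_jL(p_t)+w_t\,.
\]
By smoothness and then Lemma~\ref{lem:geom}(a), we have on $A_t$
\begin{equation}
\label{eq:step}
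R_{t+1}\le(t+1)\rho(p_t)+\nabla L(p_t)^\top(e_i-p_t)+\frac{C}{t+1}
\le R_t+w_t-D(p_t)+\frac{C}{t+1}\,.
\end{equation}
Suppose that $R_t>B$. Either $D(p_t)>m/2$, or Lemma~\ref{lem:geom}(b) gives $T_i(t)\ge\eta t/3$, in which case
\[
w_t^2\le\frac{3b}{\eta t}=\frac{2mB}{t}<\frac{2mR_t}{t}=D(p_t)^2\,.
\]
In both cases $w_t-D(p_t)\le(w_t-m/2)_+$. Using \eqref{eq:step} on $A_t$ and \eqref{eq:crude} on its complement, we find that $R_t>B$ implies
\[
R_{t+1}\le R_t+z_t\,,\qquad\text{where}\quad
z_t=\Big(w_t-\frac m2\Big)_++\frac{C}{t+1}+M\mathbf 1_{A_t^c}\ge0\,.
\]
If instead $R_t\le B$, then $R_{t+1}\le B+M$ by \eqref{eq:crude}. Starting from $R_K\le KM$, induction on $t$ gives, on every trajectory,
\begin{equation}
\label{eq:path}
R_T\le B+KM+\sum_{t=K}^{T-1}z_t\,.
\end{equation}

\noindent\textbf{Summing.}
Over the rounds $t\ge K$ with $\pi_{t+1}=i$, the counts $T_i(t)$ are distinct positive integers. Hence
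\[
\sum_{t=K}^{T-1}\Big(w_t-\frac m2\Big)_+
\le K\sum_{n\ge1}\Big(\sqrt{\frac bn}-\frac m2\Big)_+
\le K\int_0^{4b/m^2}\Big(\sqrt{\frac bx}-\frac m2\Big)\,dx=\frac{2Kb}{m}\,.
\]
Since $M\le C$ and $1/K\le\log(K)$, the other two terms of $z_t$ contribute in expectation at most
\[
\sum_{t=K}^{T-1}\Big(\frac{C}{t+1}+\frac{CK}{t^2}\Big)
\le C\log\Big(\frac TK\Big)+C\Big(1+\frac1K\Big)\le C\log(T)+C\,.
\]
Taking expectations in \eqref{eq:path}, we conclude that
\[
T\,r(T)\le\frac{72\log(T)}{m\eta}+KM+\frac{96K\log(T)}{m}+C\log(T)+C\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:BP}]
One of $e_1,e_2$ is at distance at least $1/\sqrt2$ from $p_\star$, so \eqref{eq:range} gives $\mu\le4M$. As $K\le1/\eta$, the coefficient of $\log(T)/T$ in Theorem~\ref{thm:fast} is at most $c_2+144/(m\eta)$. By the AM--GM inequality,
\[
\frac{144\log(T)}{m\eta}\le\frac{96K\log^2(T)}{m}+\frac{54}{Km\eta^2}\,,
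\qquad\text{and}\qquad
\frac{54}{Km\eta^2}=\frac{54\mu}{Km^2}\le\frac{108M}{m^2}\,.
\]
This proves the first claim. If $M\le20$, then $m\le\mu/4\le20$, and so
\[
c_3'-C=\frac{(Km^2+108)M}{m^2}\le\frac{8000K+2160}{m^2}\le\frac{9600K}{m^2}\le c_3-C\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:lower}]
Let $u=(1/K,\dots,1/K)$, $p_\star=(u+e_1)/2$ and $L(p)=\frac{\mu}{2}\|p-p_\star\|^2$. Every coordinate of $p_\star$ is at least $\eta=1/(2K)$, so the assumptions hold with $C=\mu$, and $M\le\mu$. The first $K$ rounds give $p_K=u$. Therefore
\[
K\,r(K)=\frac{K\mu}{8}\|u-e_1\|^2=\frac{(K-1)\mu}{8}\,.
\]
For $K=T=50$ this exceeds $6\mu$. On the other hand, as $\mu\to\infty$, $T$ times the right side of \eqref{eq:BP} equals $\mu(\log(50)+1+\eta^2/2)+O(1/\mu)$, which is eventually less than $5\mu$.
\end{proof}

\end{document}
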